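# HOW MUCH PRECISION DOES INSTANCE-PRESERVING NORMALIZATION NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A feature normalizer is instance-preserving if feasibility and the ranking of solutions can be recovered from its output. Positive rescaling has this property over the reals, but a solver reads numbers of finite length. We determine how long these numbers must be for the asymmetric traveling salesman problem on $N$ cities. In the worst case, a normalized cost matrix needs $(\tfrac12+o(1))N^2\log_2N$ bits per entry, and this many suffice. The lower bound holds for metric instances and for floating-point entries with unlimited exponents. It holds even if the matrix only has to preserve the optimal next action at each construction state. That policy can nevertheless be encoded in $\Theta(N)$ bits per edge, while encoding the full ranking takes $(2+o(1))N\log_2N$. The last rate is also exact for independent uniform costs. The main lower bound uses dense Ruzsa–Szemerédi graphs to make almost every edge take part in long comparisons between two completions of a partial tour.

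## 1 INTRODUCTION

Constructive solvers for combinatorial optimization repeatedly read the remaining subproblem and choose one action (Drakulic et al., 2023). Their inputs are normalized first. GECO (Anonymous, 2027) proposes a correctness criterion for this step, *instance preservation*: the normalized features must determine which solutions are feasible and how they are ranked. It meets the criterion by dividing groups of coupled features by a common positive number.

This argument assumes exact arithmetic, and rounding can reorder solutions. There are several plausible remedies. A normalizer could replace the costs by unrelated ones with the same ranking, or absorb differences of scale in floating-point exponents. It could also discard most of the ranking, since a constructive solver needs only its optimal actions. We therefore ask: *How many bits per feature does an instance-preserving normalizer need, and how many are saved by preserving only the optimal constructive policy?*

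We answer both questions for the Asymmetric Traveling Salesman Problem (ATSP), whose input consists entirely of edge features. If the output is a cost matrix, **preserving only the policy saves nothing, even in the leading constant**. If the output is an arbitrary code, it saves a factor $\Theta(\log N)$.

The main difficulty is that a policy reveals only comparisons involving an optimal completion. A subproblem offers all edges between its cities, so a long comparison is usually lost to a third path that combines the best parts of both competitors. We construct subproblems with exactly two competitive completions. Together they involve almost every edge in comparisons of length $N^{1-o(1)}$.

## 2 Related Work

**Equivalent Weights.** Frank & Tardos (1987) compute ranking-equivalent integer costs in polynomial time, with $O(N^6)$ bits per edge for ATSP. The existence bounds of Eisenbrand et al. (2023) and Jansen et al. (2025) give $O(N^2\log N)$ bits, the latter with leading constant one. Our upper bound is the same Cramer argument, applied to sparse rows.

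**Precision Lower Bounds.** Håstad (1994) and Alon & Vũ (1997) show that threshold functions of $k$ variables can require weights $k^{(1/2+o(1))k}$, and we use the matrices of the latter. These results allow arbitrary subsets of the variables to be tested, whereas a tour contains only $N$ of roughly $N^2$ edges. Closest to our policy question, Lin (2026) shows that preserving all shortest paths in an acyclic digraph can require integers of $\Omega(N^2)$ bits. For tours, Zhang (2004) studies the effect of cost precision experimentally, and Hernando et al. (2019) study which rankings permutation problems generate. We know of no earlier sharp bound for tour rankings or tour policies.

**Proof Techniques.** Our backbone adapts the variable gadget in the textbook reduction to directed Hamiltonian path (Sipser, 2012). The policy count combines the recursion of Gurevich & Shelah (1987) with layer-wise counting as in Bartlett et al. (1998). For random costs we use the isolation argument (Mulmuley et al., 1987; Beier & Vöcking, 2006) and a second-moment argument modeled on number partitioning (Karmarkar et al., 1986).

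## 3 Methodology

The development has three parts. Sec. 3.1 defines the preservation requirements. Sec. 3.2 builds subproblems whose optimal action reveals the sign of a chosen sum. Sec. 3.3 fits almost $N^2$ independent variables into these subproblems. Proofs are given in the appendix, and logarithms have base two.

### 3.1 Precision of a Normalizer

An instance is a cost matrix $c\in\mathbb R^m$, where $m=N(N-1)$. Construction starts and ends at a depot $t$. A *state* $(s,U)$ consists of the current city and the set of unvisited cities. A *completion* is a path from $s$ through exactly $U$ to $t$. An action is *optimal* if it begins a cheapest completion.

**Matrix outputs.** A matrix $c'$ is *ranking-preserving* for $c$ if

$$c(\pi)\le c(\pi')\iff c'(\pi)\le c'(\pi')\qquad\text{for all tours }\pi,\pi'.$$

It is *policy-preserving* if, at every state, every action optimal for $c'$ is optimal for $c$. The first property implies the second, because completions of one state extend to tours by a common prefix. The second implies, by induction along a path, that every $c'$-optimal completion is $c$-optimal.

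A *$p$-bit float* is a number $a2^e$ with $a,e\in\mathbb Z$ and $|a|<2^p$. We do not charge for the exponent or for computing $c'$.

**Code outputs.** GECO's definition permits any representation with a fixed decoder. We therefore also consider codes of fixed length, whose decoder must recover either the ranking or an optimal action at every state.

### 3.2 Two-Route Subproblems

**The backbone.** Take a digraph $D$, disjoint pairs of terminal vertices $(\alpha_i,\omega_i)$, and a partition of the vertices of $D$ into *classes*. Let $q$ be the number of terminal pairs plus the number of classes.

Form a digraph $\Gamma$ by adding a path $z_0,\dots,z_{3q}$ with arcs in both directions, two start cities $s^+,s^-$, and the depot $t$. Both start cities have arcs to $z_0$ and $z_{3q}$, and both of these have arcs to $t$. Call each $z_{3j}$ a *separator* and each pair $(u,v)=(z_{3j-2},z_{3j-1})$ a *slot*.

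- Each terminal pair receives its own slot, with arcs $u\to\alpha_i$ and $\omega_i\to v$.
- Each class receives its own slot, with arcs $v\to w$ and $w\to u$ for every $w$ in the class.

Thus $\Gamma$ has $|V(D)|+3q+4$ vertices.

**Strands.** A *strand* is a directed path in $D$ from some $\alpha_i$ to $\omega_i$ that contains no other terminal and is the only $\alpha_i$–$\omega_i$ path in the subgraph it induces. A set $E$ of strands is *separated* if they are vertex-disjoint, no arc of $D$ joins two of them, and their union meets each class at most once. Let $U_E$ consist of the backbone and the vertices of $E$.

For separated $E$, the state $(s^\pm,U_E)$ has exactly two completions within $\Gamma$ (Prop. B.1). The completion $P_E^\pm$ runs from left to right and traverses each strand at its terminal slot. The completion $Q_E^\pm$ runs from right to left and visits each strand vertex at its class slot.

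For any matrix $c'$, let $x_e(c')$ be the extra cost of the rightward detour along strand $e$, minus the total extra cost of the leftward detours to its vertices. Different detours use different slots, so

$$c'(P_E^\pm)-c'(Q_E^\pm)=x_0^\pm(c')+\sum_{e\in E}x_e(c'),\tag{1}$$

where $x_0^\pm(c')$ is the difference for $E=\varnothing$.

Call a family of strands *keyed* if each has a *key arc* that lies on no other strand of the family. By perturbing key arcs we can assign arbitrary values to the strands. Every policy-preserving matrix must then reproduce the signs of all nonzero separated sums (Prop. B.2).

### 3.3 Banks and Blocks

We build $D$ as a disjoint union of two kinds of components.

**Register banks.** A *bank* has terminals $\alpha,\omega$, sets $R,R'$, and all arcs from $\alpha$ to $R$, from $R$ to $R'$, and from $R'$ to $\omega$. Every vertex forms its own class. Each $(i,j)\in R\times R'$ gives a strand $\alpha,i,j,\omega$, called a *register*, with key arc $(i,j)$. Its variable has the form

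$$x_{ij}(c')=c'_{ij}+f_i+g_j,\tag{2}$$

where $f$ and $g$ depend on $c'$. Any set with at most one register from each bank is separated.

**Blocks.** Long sums need many strands with no arcs between them, which calls for large induced matchings. Alon et al. (2012) construct nearly complete graphs that decompose into such matchings. Adding $o(N)$ auxiliary cities turns their edges into strands. This gives $(1-o(1))N^2$ keyed strands, partitioned into separated *blocks* of size $N^{1-o(1)}$ (Prop. B.3).

## 4 Results

### 4.1 Main Results

Table 1 summarizes the bounds.

Table 1: Bits per edge needed for ATSP.

| Preserved | Matrix, worst case | Code, worst case | Uniform costs, either format |
|---|---|---|---|
| Ranking | $(\frac12+o(1))N^2\log N$ | $(2+o(1))N\log N$ | $(2+o(1))N\log N$ |
| Policy | $(\frac12+o(1))N^2\log N$ | $\Theta(N)$ | at most $N+O(\log N)$ |

**Theorem 1** (Matrix precision). *Every instance has a ranking-preserving integer matrix with at most $(\frac12+o(1))N^2\log N$ bits per entry. Conversely, for every sufficiently large $N$ there is an instance satisfying the triangle inequality for which every policy-preserving matrix of $p$-bit floats has*

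$$p\ge\left(\tfrac12-o(1)\right)N^2\log N.$$

The proof is in Appendix C. Every state used in the lower bound has a unique optimal completion, so the bound does not rely on ties.

### 4.2 Ablation Study

**Removing the Matrix Format.** An optimal policy is a table with exponentially many entries. Its information content is only cubic.

**Theorem 2** (Code length). *The shortest code for rankings has length $(2+o(1))N^3\log N$. The shortest code for optimal policies has length $\Theta(N^3)$.*

Storing a policy as a cost matrix therefore has a worst-case overhead of $\Theta(N\log N)$. The proof is in Appendix D.

**Removing the Worst Case.** On random instances, plain truncation is an asymptotically optimal way to preserve the ranking.

**Theorem 3** (Random costs). *Let the costs be independent and uniform on $[0,1]$.*

1. *With probability $1-o(1)$, truncation to $\lceil2\log N!\rceil$ binary places preserves the ranking, and truncation to $N+\lceil5\log N\rceil$ places preserves the policy.*
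2. *For fixed $\varepsilon>0$, any code of length at most $(2-\varepsilon)N^3\log N$ recovers the ranking with probability $o(1)$.*

The proof is in Appendix E.

**Step-wise Normalization.** The policy bounds concern one stored representation that serves all states. Rescaling it exactly at each step does not change its optimal actions. A normalizer that may reread the exact instance and solve each subproblem could instead mark the best action with one bit per edge. The ranking bounds have no such exception, since they already apply at the initial state.

## 5 Conclusion

We determined the precision of instance-preserving normalization for ATSP. A cost matrix needs asymptotically as many bits to preserve the optimal policy as to preserve every tour comparison, although the policy carries less information. These bounds concern exact preservation. Rounding positive costs to relative error $\varepsilon$ changes each completion cost by a factor within $1\pm\varepsilon$, so they do not obstruct near-optimal solving at ordinary precision. We leave open the constant in the policy count, a matching lower bound for policies of random instances, and the rates for random metric instances.

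# Appendix

## A Preliminary

We use the following known results.

**Induced matchings** (Alon et al., 2012). There are $n$-vertex graphs with $(\frac12-o(1))n^2$ edges whose edge sets partition into induced matchings, each of size $n^{1-o(1)}$.

**Ill-conditioned matrices** (Alon & Vũ, 1997). There are invertible matrices $A\in\{0,1\}^{k\times k}$ such that an entry of $A^{-1}$ has absolute value $k^{(1/2+o(1))k}$.

**Routing networks** (Beneš, 1964). For $K$ a power of two, there is an acyclic digraph with $K$ sources, $K$ sinks, and $O(K\log K)$ vertices and arcs, in which every bijection from sources to sinks is realized by vertex-disjoint paths. We subdivide every arc, so that these paths form an induced subgraph.

**Sign patterns.** Any $h$ linear forms on $\mathbb R^m$ have at most $(2h+1)^m$ sign patterns in $\{-,0,+\}^h$.

**Local limit theorem.** Let $\phi_r$ be the density of a sum of $r$ independent uniform variables on $[-\frac12,\frac12]$. Then $\max\phi_r=\phi_r(0)\sim\sqrt{6/(\pi r)}$, and $\phi_r(x)\sim\phi_r(0)$ uniformly for $|x|\le1$.

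## B Analysis of Two-Route Subproblems

**Proposition B.1** (Two routes). *If $E$ is separated, the only completions of $(s^\pm,U_E)$ within $\Gamma$ are $P_E^\pm$ and $Q_E^\pm$.*

*Proof.* A completion enters the backbone at one end and leaves for $t$ at the other. Every interior separator has only two neighbors. Hence each separator is traversed either rightward or leftward.

If consecutive separators both point into the slot between them, both ends of that slot must leave for $D$. If both point away, both ends must be entered from $D$. Each slot has only one end with arcs to $D$ and only one with arcs from $D$, so neither case occurs. All separators therefore have the same direction.

If this direction is rightward, arcs between class slots and $D$ cannot be used. Every maximal visit to $D$ then begins at some $\alpha_i$ and ends at some $\omega_j$. It stays within one strand, so it equals that strand. The completion is $P_E^\pm$.

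If the direction is leftward, arcs between terminal slots and $D$ cannot be used. A maximal visit to $D$ begins with an arc $v\to w$ from the class slot $(u,v)$ of $w$. The vertex $u$ must then be entered from that class, whose only member in $U_E$ is $w$. The visit is thus $v,w,u$, and the completion is $Q_E^\pm$. □

**Proposition B.2** (Forced signs). *Assign reals $\xi_e$ to a keyed family of strands, and write $\xi(E)=\sum_{e\in E}\xi_e$. For every $N\ge|V(\Gamma)|$, there is a metric instance $c$ on $N$ cities such that, for each separated subfamily $E$ with $\xi(E)\ne0$:*

1. *the unique optimal action at $(s^\pm,U_E)$ is $z_0$ if $\xi(E)<0$, and $z_{3q}$ otherwise;*
2. *for every policy-preserving $c'$, the sum $\sum_{e\in E}x_e(c')$ has the sign of $\xi(E)$.*

*Proof.* Pad $\Gamma$ with isolated vertices. Give its arcs cost $1$ and all other arcs cost $3/2$. Choose $\eta>0$ below every nonzero $|\xi(E)|$. Add $\lambda\xi_e$ to the key arc of each $e$, and add $\pm\lambda\eta$ to the arc $s^\pm\to z_0$. Take $\lambda>0$ so small that the absolute values of all perturbations sum to less than $1/10$.

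All costs lie in $[0.9,1.5]$, so the triangle inequality holds. Completions of one state have equally many arcs, so any completion using an arc outside $\Gamma$ costs more than $P_E^\pm$ and $Q_E^\pm$. Moreover,

$$c(P_E^\pm)-c(Q_E^\pm)=\lambda(\pm\eta+\xi(E))\ne0.$$

By Proposition B.1, the optimal completion is unique, including when $E=\varnothing$. This proves the first claim.

The same completion must be uniquely optimal for $c'$, so (1) has the sign of $\pm\eta+\xi(E)$. Taking $E=\varnothing$ gives $x_0^+>0>x_0^-$. If $\xi(E)<0$, starting at $s^+$ gives $\sum_Ex_e<-x_0^+<0$. If $\xi(E)>0$, starting at $s^-$ gives $\sum_Ex_e>-x_0^->0$. □

**Proposition B.3** (Packing blocks). *Let $n=N-\lceil N/\log N\rceil$. There is a digraph with $n+O(N/\log^3N)$ vertices, and $O(N/\log^3N)$ classes and terminal pairs, containing a keyed family partitioned into $L$ separated blocks of $k$ strands, where*

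$$k=N^{1-o(1)},\qquad Lk=(1-o(1))N^2.$$

*Proof.* Take the $n$-vertex graph $G$ of Appendix A, and let $\mu$ be its smallest matching size. Set $k=\lfloor\mu/\log^6N\rfloor$, and choose a power of two $K\in[k\log^2N,2k\log^2N)$.

Split each matching into pieces of $k\lceil\log N\rceil$ edges, discarding remainders. Color the vertices independently and uniformly by $\chi:V(G)\to[K]$. Discard an edge if an endpoint shares its color with another vertex of its piece. This happens with probability $O(1/\log N)$, so some coloring discards an $o(1)$ fraction of the edges. Fix it, and split each remaining piece into groups of exactly $k$ edges, again discarding remainders.

A $1-o(1)$ fraction of the edges survives. Each group is an induced matching of $G$ whose vertices have distinct colors. Use each group twice, once with an arbitrary orientation and once with its reverse. This gives $L$ oriented groups with $Lk=(1-o(1))N^2$.

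The digraph consists of $G$ with both orientations of each edge, new terminals $\alpha_1,\dots,\alpha_K$, and a routing network with sources $\iota_1,\dots,\iota_K$ and terminal sinks $\omega_1,\dots,\omega_K$. Add the arcs $\alpha_{\chi(a)}\to a\to\iota_{\chi(a)}$ for all $a\in V(G)$. The classes are the color classes of $G$ and singletons elsewhere. The size bounds follow from $K\log K=O(N/\log^3N)$.

For each oriented group, fix disjoint network paths from $\iota_{\chi(b)}$ to $\omega_{\chi(a)}$, one for each of its arcs $(a,b)$. Its block consists of the paths

$$\alpha_{\chi(a)}\to a\to b\to\iota_{\chi(b)}\to\cdots\to\omega_{\chi(a)}.$$

The matching and the network paths are induced, and the colors are distinct. The only further arcs among the vertices of a block are therefore the reversals $b\to a$. Hence these paths are strands and the block is separated. The arc $(a,b)$ lies on no other strand of any block, so it is a key. □

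## C Matrix Precision

### C.1 Upper Bound

Let $\beta$ range over differences of incidence vectors of tours, so that $\|\beta\|_2\le\sqrt{2N}$. Impose $\beta\cdot z\ge1$ when $\beta\cdot c>0$, and $\beta\cdot z=0$ when $\beta\cdot c=0$. A positive multiple of $c$ is feasible, and every feasible $z$ preserves the ranking.

A minimal face of this polyhedron is an affine space $\{z:Bz=b\}$, where $B$ consists of $r\le m$ independent vectors $\beta$ and $b\in\{0,1\}^r$. Choose a nonsingular $r\times r$ submatrix $B_0$, solve with all other coordinates zero, and multiply by $|\det B_0|$. By Cramer's rule and Hadamard's inequality, the result is an integer vector with entries of absolute value at most $m(2N)^{m/2}$. This proves the upper bound in Theorem 1.

### C.2 Forcing a Ladder of Scales

Take the blocks of Proposition B.3, indexed by $l=0,\dots,L-1$. Add registers $y_l^+,y_l^-$ for $l=0,\dots,L$, placed in four banks according to the superscript and the parity of $l$. Add a fifth bank with $3$ rows and $16$ columns. The banks need only $O(\sqrt L)=N^{1/2+o(1)}$ vertices, so $|V(\Gamma)|\le N$ for large $N$.

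Any subset of one block, together with at most one register from each bank, is separated. We specify a solvable system of strict inequalities on such sums and apply Proposition B.2 to one solution. The variables of every policy-preserving matrix must then satisfy the same system.

Take $A$ from Appendix A. After permuting its columns, the first row of $A^{-1}$ has an entry of absolute value $\Lambda=k^{(1/2+o(1))k}\ge10$. Let $\sigma_j\in\{\pm1\}$ be the sign of $(A^{-1})_{1j}$, chosen arbitrarily at zeros. Writing $x^{(l)}\in\mathbb R^k$ for the variables of block $l$, impose

$$
\begin{aligned}
&y_0^-<0,\qquad y_l^++y_l^->0,\qquad x_1^{(l)}+y_{l+1}^-<0,\\
&(Ax^{(l)})_j+y_l^->0\quad\text{if }\sigma_j=1,\\
&(Ax^{(l)})_j+y_l^+<0\quad\text{if }\sigma_j=-1.
\end{aligned}\tag{3}
$$

Put $Y_l=-y_l^-$. The system is solved by $Y_0=1$, $y_l^+=2Y_l$, $x^{(l)}=3Y_lA^{-1}\sigma$, and $Y_{l+1}=x_1^{(l)}+1$.

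**Proposition C.1** (Amplification). *Every solution of (3) has $Y_{l+1}>\Lambda Y_l>0$ for $0\le l<L$.*

*Proof.* We have $Y_0>0$. Suppose $Y_l>0$. Since $y_l^+>Y_l$, the system gives $\sigma_j(Ax^{(l)})_j>Y_l$ for all $j$. Thus

$$Y_{l+1}>x_1^{(l)}=\sum_j|(A^{-1})_{1j}|\,\sigma_j(Ax^{(l)})_j>\Lambda Y_l.\qquad\square$$

### C.3 Forcing Long Significands

Exponents could absorb the ladder. We now use the fifth bank to force cancellation among four large entries.

Call its variables $r_{ij}$, and divide its columns into four types $\tau(j)$, with four columns of each type. Choose $12$ distinct even levels $h(i,\tau)\in[L-24,L]$ and $48$ distinct levels $\ell(i,j)\in\{1,5,\dots,189\}$. Impose

$$Y_{\ell(i,j)}<r_{ij}-Y_{h(i,\tau(j))}<Y_{\ell(i,j)+2}.\tag{4}$$

Each inequality prescribes the sign of a sum of three registers from different banks. Any solution of (3) extends to a solution of (4). Let $c$ be the resulting instance.

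**Proposition C.2** (Cancellation). *Every policy-preserving matrix $c'$ of $p$-bit floats for $c$ satisfies $2^p\ge\Lambda^{L-215}/32$.*

*Proof.* Put $H=Y_{L-24}$ and $w_{ij}=r_{ij}-Y_{h(i,\tau(j))}$. By (2), distinct rows $i,i'$ and distinct columns $j,j'$ satisfy

$$\Delta:=c'_{ij}-c'_{i'j}-c'_{ij'}+c'_{i'j'}=r_{ij}-r_{i'j}-r_{ij'}+r_{i'j'}.$$

If the columns have the same type, $\Delta$ is a signed sum of four distinct $w$'s. Any two of these differ by a factor of at least $10$, so

$$0<|\Delta|\le4Y_{191}.\tag{5}$$

If the types differ, $\Delta$ also contains four distinct high levels of the ladder. The largest dominates, and $|\Delta|\ge0.7H-4Y_{191}\ge H/2$.

For a fixed pair of rows, all columns with $|c'_{ij}-c'_{i'j}|<H/4$ therefore have the same type. There are three row pairs and four types, so some type has no such column for any row pair. Each column of that type has at most one entry of absolute value below $H/8$. Among its four columns, two have a common pair of rows in which all entries have absolute value at least $H/8$.

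These four entries are $p$-bit floats, so they are integer multiples of a common power of two exceeding $2^{-p}H/8$. By (5), $2^{-p}H/8\le4Y_{191}$. Finally, $H\ge\Lambda^{L-215}Y_{191}$. □

Since $L\log\Lambda=(\frac12+o(1))Lk\log k=(\frac12+o(1))N^2\log N$ and $L\to\infty$, Theorem 1 follows.

## D Code Length

A ranking is a sign pattern of at most $(N!)^2$ linear forms in $m$ variables. It can therefore be encoded in $(2+o(1))N^3\log N$ bits. The matching lower bound follows from Theorem 3(2). The next two propositions complete Theorem 2.

**Proposition D.1** (Few policies). *There are at most $2^{O(N^3)}$ tables of optimal actions.*

*Proof.* Consider all subproblems $(s,U,s')$ asking for a cheapest path from $s$ through exactly $U$ to $s'$. We construct successive partitions of $\mathbb R^m$. On each cell at stage $j$, every subproblem with $|U|<2^j$ has a fixed set of optimal paths, and hence a value given by a fixed linear form. Stage zero has one cell.

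At stage $j$, split each path with $0<|U|<2^j$ at its middle interior city. There are at most $N2^{|U|}$ choices for this city and the set preceding it. Both halves were handled at stage $j-1$. On each existing cell, the best cost for each choice is therefore a fixed linear form, and comparing these forms determines all optimal paths.

With $w_j=\min(2^j,N)$, there are at most $N^2(eN/w_j)^{w_j}$ subproblems and at most

$$h_j=N^4(4eN/w_j)^{w_j}$$

comparisons. Each cell splits into at most $(2h_j+1)^m$ cells. After $\lceil\log N\rceil$ stages, the logarithm of the number of cells is at most

$$m\sum_jO\big(\log N+w_j\log(4eN/w_j)\big)=O(mN).\qquad\square$$

**Proposition D.2** (Many policies). *There are $2^{\Omega(N^3)}$ metric instances, any two of which have different unique optimal actions at some state.*

*Proof.* Use one $r\times r$ bank and $r$ banks with a single register each. Then $|V(\Gamma)|=27r+15$, so take $r=\lfloor(N-15)/27\rfloor$. Assign $1,2,\dots,2^{r-1}$ to the single registers. Assign $-v_{ij}-\frac12$ to the large bank, with arbitrary $v_{ij}\in\{0,\dots,2^r-1\}$. There are $2^{r^3}$ assignments.

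If two assignments have $v_{ij}<v'_{ij}$, combine register $(i,j)$ with single registers summing to $v_{ij}+1$. This separated sum is positive in the first assignment and negative in the second. Apply Proposition B.2(1). □

## E Random Costs

### E.1 Truncation

Truncating to $p$ places changes the cost difference of two tours, or of two completions, by at most $\delta=N2^{-p}$.

The cost difference of two distinct tours has density at most one. The ranking therefore changes with probability at most $((N-1)!)^2\delta$, which is at most $1/N$ when $p\ge2\log N!$.

For the policy, fix a state and an arc $e$ used by some but not all completions. Given the other costs, there is one value $\theta_e$ of $c_e$ at which the best completion using $e$ ties with the best avoiding it. If the two cheapest completions differ in cost by at most $\delta$, an arc in the first but not the second has $|c_e-\theta_e|\le\delta$. A union bound over at most $N2^N$ states and $N^2$ arcs gives failure probability at most $2N^42^{N-p}$. This proves Theorem 3(1).

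### E.2 Lower Bound

Fix $0<\varepsilon<1$, and now put $\delta=N^{-(2-\varepsilon)N}$ and $d=\lceil\log N\rceil$. Choose hubs $h_1,\dots,h_{d+2}$. Divide the other cities evenly into groups $G_1,\dots,G_d$, the smallest of size $g\sim N/d$. Let $F$ contain all arcs inside a group or incident to a hub. Then $|F|=o(N^2)$.

For $e=(a,b)\notin F$, let $\mathcal B_e$ consist of the differences $\beta=\mathbf1_\pi-\mathbf1_{\pi'}$ of arc-disjoint tours in $F\cup\{e\}$ with $e\in\pi$. Call $e$ *pinned* if the values $\beta\cdot c$, for $\beta\in\mathcal B_e$, meet both $(0,\delta)$ and $(-\delta,0)$.

**Proposition E.1** (Pinning). *Uniformly over $e\notin F$, the arc $e$ is pinned with probability $1-o(1)$.*

*Proof.* We first count $\mathcal B_e$. Remove $a,b$ from their groups and consider the cyclic orders

$$
\begin{aligned}
\pi&=h_1G_1h_2G_2\cdots h_dG_d\,h_{d+1}h_{d+2}\,a\,b,\\
\pi'&=G_1h_1G_2h_2\cdots G_dh_d\,a\,h_{d+1}\,b\,h_{d+2}.
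\end{aligned}
$$

They share no arc outside the groups. Given an order of $r$ cities, at least $(r-1)!$ orders share no arc with it: insert the cities in turn, never immediately after their original predecessor. Hence $|\mathcal B_e|\ge((g-2)!)^{2d}=N^{(2-o(1))N}$.

We next bound overlaps. Call a city ordinary if it is not a hub, $a$, or $b$. The family $\mathcal B_e$ is invariant under permutations of the ordinary cities in each group. Every support has in-degree and out-degree two. An arc with an ordinary endpoint therefore lies in the support of a uniformly random member with probability at most $2/(g-3)$. A support has only $O(d)$ other arcs. Thus two independent members share $O(\log N)$ arcs in expectation, and only an $O(N^{-0.9}\log N)$ fraction of pairs share more than $N^{0.9}$.

Let $I$ be either interval, let $X$ count the $\beta\in\mathcal B_e$ with $\beta\cdot c\in I$, and put $\phi=\phi_{2N}(0)=\Theta(N^{-1/2})$. Each $\beta\cdot c$ has density $\phi_{2N}$, so

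$$\mathbb EX=(1+o(1))|\mathcal B_e|\delta\phi\to\infty.$$

If $\beta,\beta'$ share at most $N^{0.9}$ arcs, condition on the shared costs. Both values then lie in $I$ with probability at most $(1+o(1))(\delta\phi)^2$.

For any distinct $\beta,\beta'$, this probability is $O(\delta^2\phi)$. Indeed, if the supports differ, expose last an arc used only by $\beta'$. If they coincide, the two values are $S+S'$ and $S-S'$, where $S$ and $S'$ sum over the arcs on which the signs agree and disagree. These sums are independent and nonempty, since $\beta_e=\beta'_e$. One has at least $N$ terms, so their joint density is $O(\phi)$.

Since $N^{-0.9}\log N=o(\phi)$, we obtain $\mathbb EX^2\le(1+o(1))(\mathbb EX)^2$. Chebyshev's inequality gives $\Pr(X=0)=o(1)$. □

By Markov's inequality, with probability $1-o(1)$ at least $(1-\varepsilon)N^2$ arcs are pinned.

Suppose $c$ and $\tilde c$ have the same ranking and agree on $F$. For $\beta\in\mathcal B_e$,

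$$\beta\cdot\tilde c=\beta\cdot c+\tilde c_e-c_e.$$

If $e$ is pinned for $c$, preserving both witnessing signs forces $|\tilde c_e-c_e|<\delta$. Now fix a ranking, a set $W$ of arcs outside $F$, and the costs on $F$. The matrices with this ranking in which all of $W$ is pinned have their $W$-coordinates in a box of side $\delta$. They have conditional probability at most $\delta^{|W|}$.

Summing over $W$, any collection of $M$ rankings has total probability at most

$$o(1)+M\,2^{N^2}\delta^{(1-\varepsilon)N^2}.$$

This is $o(1)$ when $\log M\le(2-4\varepsilon)N^3\log N$. A code of length $\ell$ decodes to at most $2^\ell$ rankings, so replacing $\varepsilon$ by $\varepsilon/4$ proves Theorem 3(2).
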